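\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\mm}{\mathbf m}
\newcommand{\MM}{\mathbf M}
\newcommand{\CC}{\mathbf C}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Off}{Off}

\title{Source Identification for Mixtures of Product Distributions\\ from Logarithmically Many Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a mixture of $k$ product distributions is identifiable once every two components differ by $\zeta$, in total variation, on $C(\log k)/\zeta$ observables. The observables may have arbitrary ranges and unrelated distributions, and different pairs of components may be distinguished by different observables. Earlier worst-case separation criteria need either $2k-1$ observables or about $(\log k)/\zeta^2$, which is enough to cluster the samples. For bits, with $s$ distinguishing observables per pair, the sample complexity is $k^{O(u)}$ times a polynomial in the other parameters, where $u=1+(\log k)/(s\zeta^2)$. For $\zeta\ge1/k$, both the number of observables and the exponent $u$ are optimal up to powers of $\log(1/\zeta)$. The proofs rest on a new lower bound for the least singular value of a real Hadamard extension.
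\end{abstract}

\section{Introduction}

This paper determines, up to logarithmic factors, the number of observables and the exponent of the sample size needed to identify a mixture of $k$ product distributions whose components are only pairwise separated. Suppose that for every two components there are $s$ observables on each of which they differ by at least $\zeta$. We prove that $s\ge C(\log k)/\zeta$ guarantees identifiability. For binary observables we also prove that any model within statistical distance $\eta$ of the source is within $k^{O(u)}\eta$ of it in parameter space, where $u=1+(\log k)/(s\zeta^2)$.\footnote{Factors polynomial in the reciprocal of the least mixture weight are omitted in this section.} The sample complexity thus falls from $k^{O(1/\zeta)}$ to a polynomial in $k$ as $s$ grows from $(\log k)/\zeta$ to $(\log k)/\zeta^2$. We give a nearly matching lower bound throughout this range. When $s$ is a constant fraction of the number $n$ of observables, the source can be computed with $k^{O(1/\zeta)}n$ operations.

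In our setting a hidden variable $H$ takes one of $k$ values, and observables $X_1,\dots,X_n$ are independent given $H$. \emph{Source identification} asks for the distribution of $H$ and the conditional distributions of the $X_i$. It is more demanding than \emph{learning} some model with nearly the right statistics \cite{FOS08,CM19}, and it is impossible without assumptions. See \cite{HZ03,AMR09} for the statistical background.

Two kinds of separation assumption have been used. The first is algebraic. Call a bit $\zeta$-separated if all $k$ of its conditional means are at least $\zeta$ apart. Tahmasebi, Motahari and Maddah-Ali \cite{TMM18} showed that $2k-1$ such bits imply identifiability. Gordon, Mazaheri, Rabani and Schulman \cite{GMRS21}, whose paper is our starting point, made this quantitative and algorithmic. With Jahn they later reached sample complexity $\zeta^{-O(k)}$, which is nearly optimal under that assumption \cite{GJMRS24}. The uniqueness theorems of Kruskal \cite{Kru77} and of Lovitz and Petrov \cite{LP23}, recently made algorithmic \cite{Siv26}, allow weaker hypotheses. Applied to individual bits they still require $n\ge2k-1$. Applied to blocks of bits they require rank bounds for the blocks, which is exactly what we have to prove. Generic sources need only $2\lceil\log_2k\rceil+1$ bits \cite{AMR09}, but that gives no guarantee for a specified source.

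The second kind is metric, and asks that a single sample reveal its component. Our pairwise hypothesis was used in this way by Najafi, Motahari and Rabiee \cite{NMR20}, with $s$ exponential in $(k/\zeta)^2$. Hoeffding's inequality shows that $s\ge C(\log k)/\zeta^2$ already makes the components nearly disjoint, and Kruskal's theorem then gives identifiability. Clustering algorithms \cite{CR08,HL18,KSS18} work at or above this separation. Spectral algorithms \cite{JO14,SW15} add rank or incoherence assumptions.

Our results cover sources that are too short for the algebraic criteria and overlap too much to be clustered. For example, at $\zeta=k^{-1/2}$ both kinds of criterion need $\Omega(k)$ observables, while ours needs $O(\sqrt k\log k)$. The result can also be stated without the parameter $\zeta$. Let $\delta_i$ be the total variation distance between two components on observable $i$. The clustering argument requires $\sum_i\delta_i^2\ge C\log k$ for every pair. We show that $\sum_i\delta_i^p\ge C_p\log k$ suffices for every $p>1$, which is optimal up to the constant, and that $\sum_i\delta_i\ge C\log^2k$ suffices. For $p<1$ the threshold is polynomial in $k$.

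Some gaps remain. Our bounds differ by logarithmic factors. For $s$ well above $(\log k)/\zeta$, our near-optimal sample size is attained by a search over models, not by the fast algorithm. We also do not improve on \cite{GJMRS24} for $2k-1$ fully separated bits with $\zeta\ll1/k$.

Here is the main idea, for perfect statistics. The task is to show that the components are linearly independent. The synthetic bits of \cite{GMRS21} simulate powers of one observable using other observables whose products already span $\R^k$. We use powers before any such spanning set is available. Let $V\subseteq\R^k$ be spanned by the products of a random set of rows of conditional means. Since $1\le\dim V\le k$, the fractions $a_i$ of the dimension lost by deleting single rows typically sum to $O(\log k)$. A real row can be exchanged for a diagonal \emph{unitary} matrix $U_i$, and $V$ is invariant under $U_i$ apart from a fraction $a_i$ of its dimension. It is then invariant under $U_i^t$ apart from a fraction $ta_i$. At $t\approx1/\zeta$ this power magnifies a gap of $\zeta$ to a constant. Hence the projection onto $V$ is nearly diagonal once $s\zeta\gg\log k$. A linear relation among the components would produce two such projections that are orthogonal and, after rescaling, have the same diagonal. That is impossible. To make the argument stable we replace dimension by the trace of a small power of a Gram matrix.

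Several ingredients have precedents. Subadditivity under shifts is the device of Erd\H os and Heilbronn for subset sums \cite{EH64}. The bounded potential argument resembles correlation rounding \cite{RT12}, and the rescaling is in the spirit of Forster's \cite{For02}. Cauchy projections are from \cite{Ind06}. The lower bounds match moments by a counting argument, as is done for Gaussians in \cite{RV17}. The final diagonalization is that of \cite{LRA93}, used as in \cite{GJMRS24}.

\section{Preliminaries and main theorem}

\paragraph{Notation}
A \emph{source} has $k\ge2$ weights $\pi_j=\Pr[H=j]\ge\pmin>0$ and conditional distributions $P_{ij}$ of $X_i$ given $H=j$, on arbitrary measurable spaces. Its components are $P_j=\bigotimes_iP_{ij}$, with expectations $\E_j$, and its distribution is $P=\sum_j\pi_jP_j$. A \emph{model} is the same kind of object with zero weights allowed. The \emph{parameter distance} between the two is the largest of the quantities $|\pi_j-\pi'_j|$ and $\tv(P_{ij},P'_{ij})$, minimized over relabelings. A source is \emph{identifiable} if every $k$-component model with distribution $P$ is at parameter distance zero from it.

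Logarithms are natural unless marked. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\odot$ is the entrywise product, and $v_\odot=\diag(v)$. The Chernoff bound is used in one form: a sum of independent $[0,1]$-valued variables with mean at least $M$ is below $M/2$ with probability at most $e^{-M/8}$.

\paragraph{Multilinear moments}
The \emph{Hadamard extension} of $\theta\in\R^{n\times k}$ is the $2^n\times k$ matrix with entries $\HH(\theta)_{A,j}=\prod_{i\in A}\theta_{ij}$, for $A\subseteq[n]$. Its $j$th column is $\bigotimes_i(1,\theta_{ij})$. For bits we write $\mm_{ij}=\E_jX_i$ and $X_A=\prod_{i\in A}X_i$. The multilinear moments $\E X_A$ are then the entries of $\HH(\mm)\pi$.

\paragraph{Separation}
Put $\delta_i(j,j')=\tv(P_{ij},P_{ij'})$. For bits this equals $|\mm_{ij}-\mm_{ij'}|$. Following \cite{NMR20}, a set of observables is \emph{$(s,\zeta)$-separable} if for each $j\ne j'$ it contains at least $s$ indices $i$ with $\delta_i(j,j')\ge\zeta$. A source is $(s,\zeta)$-separable if $[n]$ is. We write
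\[
u=1+\frac{\log k}{s\zeta^2},\qquad \Lambda_p=\sum_{0\le a\le\log_2k}2^{(1-p)a}.
\]

\paragraph{Comparison with identically distributed bits}
If the $X_i$ are iid given $H$, every polynomial of degree at most $n$ in their common bias has an observable expectation. Polynomials of degree $n$ resolve distances of order $1/n$, although a single sample resolves only $1/\sqrt n$; see \cite{VKVK19}. For unrelated observables each row occurs only to the first power, so polynomial approximation does not apply. Our theorem says that the finer resolution survives, at a cost of a factor $\log k$.

\paragraph{Main theorem}
\begin{theorem}\label{main}
There is an absolute constant $C$ with the following properties.

(i) An $(s,\zeta)$-separable source with $s\ge C(\log k)/\zeta$ is identifiable. So is any source for which there is a $p\in(0,2]$ such that $\sum_i\delta_i(j,j')^p\ge C\Lambda_p\log k$ for all $j\ne j'$.

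(ii) Let a source on bits be $(s,\zeta)$-separable with $s\ge C(\log k)/\zeta$. Every $k$-component model with distribution $P'$ is within parameter distance $k^{O(u)}\pmin^{-O(1)}\tv(P,P')$ of it. Consequently
\[
k^{O(u)}\,\pmin^{-O(1)}\,n\,\eps^{-2}\log(2n/\eps)
\]
samples suffice to identify the source to accuracy $\eps\in(0,1)$ with probability $0.9$.

(iii) Under the hypothesis of (ii), the algorithm of Section~\ref{sec:alg} achieves accuracy $\eps$ with probability $0.9$ from $k^{O(n/(s\zeta))}\pmin^{-O(1)}\eps^{-2}\log n$ samples. Given the empirical moments, it uses $k^{O(n/(s\zeta))}n$ arithmetic operations and two spectral decompositions of matrices of order $k^{O(n/(s\zeta))}$.
\end{theorem}

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ such that the following holds for $1/k\le\zeta\le c_0$ and integers $s\ge1$. In each case below there are two $(s,\zeta)$-separable sources on bits at parameter distance at least $1/k$. They have the same number of components, at most $k$, and all their weights are at least $1/(2k)$.

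(i) If $s\le c_0(\log k)/(\zeta\log^2(1/\zeta))$, their distributions are equal.

(ii) If $s\ge(\log k)/\zeta$ and $u\ge1/c_0$, their distributions are within total variation distance $k^{-c_0u/\log^3u}$. Identification to accuracy $1/(3k)$ therefore requires $\Omega(k^{c_0u/\log^3u})$ samples.
\end{theorem}

\begin{corollary}\label{thresholds}
Let $T_p(k)$ be the supremum of $\min_{j\ne j'}\sum_i\delta_i(j,j')^p$ over non-identifiable sources with at most $k$ components. Fix $p$ and let $k\to\infty$. For $1<p\le2$ we have $T_p(k)=\Theta(\log k)$. The value $T_1(k)$ lies between $\Omega(\log k)$ and $O(\log^2k)$. For $0<p<1$, $T_p(k)$ lies between $\Omega(k^{1-p})$ and $O(k^{1-p}\log k)$.
\end{corollary}

\section{Algorithm}\label{sec:alg}

\paragraph{Strategy}
We draw three small random blocks of observables. Two of them have well-conditioned Hadamard extensions. The third supplies one synthetic variable whose $k$ conditional means are distinct, although no single bit need have this property. The constant $C_1$ is that of Lemma~\ref{cond} below, and we take $C\ge12C_1$.

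\begin{enumerate}
\item Form disjoint sets $S_1,S_2,S_3\subseteq[n]$. Each index independently joins each set with probability $4C_1(\log k)/(s\zeta)$, and otherwise joins none.
\item Let $Y=1+\sum_{i\in S_3}\xi_iX_i$, with $\xi_i$ independent and uniform in $[0,1]$.
\item Form the empirical versions $\tilde\CC,\tilde\CC_Y$ of the matrices $\CC=(\E X_{A\cup B})$ and $\CC_Y=(\E YX_{A\cup B})$, indexed by $A\subseteq S_1$ and $B\subseteq S_2$.
\item Let $\hat\CC$ be the best rank-$k$ approximation of $\tilde\CC$, and $\hat\CC^+$ its pseudoinverse. Take the eigenvectors of $\tilde\CC_Y\hat\CC^+$ for the $k$ eigenvalues of largest modulus. Scale each to have entry $1$ at $\emptyset$, and make them the columns of $\tilde\MM$.
\item For $i\in S_1$, output row $\{i\}$ of $\tilde\MM$ as $\tilde\mm_i$. With $\tilde\E$ denoting empirical averages, also output
\[
\tilde\pi=\tilde\MM^+(\tilde\E X_A)_{A\subseteq S_1},\qquad
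\tilde\mm_i=\tilde\pi_\odot^{-1}\tilde\MM^+(\tilde\E X_{A\cup\{i\}})_{A\subseteq S_1}\quad(i\notin S_1).
\]
\end{enumerate}

\paragraph{Runtime}
Let $b=|S_1|+|S_2|+|S_3|$. By Markov's inequality, $2^b=k^{O(n/(s\zeta))}$ with probability $0.99$. The algorithm reads $2^{O(b)}n$ moments. Apart from the two decompositions in step 4, it performs $2^{O(b)}n$ operations.

\section{Analyzing the algorithm}

For a real matrix $\theta$ define
\[
d_i(j,j')=\frac{|\theta_{ij}-\theta_{ij'}|}{\sqrt{(1+\theta_{ij}^2)(1+\theta_{ij'}^2)}}.
\]
This is the sine of the angle between $(1,\theta_{ij})$ and $(1,\theta_{ij'})$. All of our upper bounds use the next lemma, which is derived in Section~\ref{sec:core} from the core stability bound.

\begin{lemma}\label{cond}
There is an absolute constant $C_1$ such that the following hold for every $\theta\in\R^{n\times k}$.

(a) Suppose each pair $j\ne j'$ has at least $s\ge C_1(\log k)/\zeta$ indices $i$ with $d_i(j,j')\ge\zeta$. Then $\|\HH(\theta)c\|\ge k^{-O(u)}\|c\|_\infty$ for all $c\in\R^k$.

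(b) Suppose $0<p\le2$ and $\sum_id_i(j,j')^p\ge C_1\Lambda_p\log k$ for all $j\ne j'$. Then $\HH(\theta)$ has rank $k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
By the Chernoff bound, with probability $0.99$ all three blocks are $(2C_1(\log k)/\zeta,\zeta)$-separable. Let $\MM_a$ be the Hadamard extension of the rows of $\mm$ in $S_a$. Since $d_i\ge\delta_i/2$ for $\theta=\mm$, Lemma~\ref{cond}(a) gives $\sigma_k(\MM_a)\ge k^{-O(1/\zeta)}$.

Let $y_j=\E_jY\ge1$. Conditioning on all but one suitable $\xi_i$ shows that $\Pr[|y_j-y_{j'}|\le x]\le2x/\zeta$. So with probability $0.99$ the $y_j$ are at least $\gamma=\zeta/(100k^2)$ apart.

Put $\kappa=2^bk^{1/\zeta}/\pmin$, and write $O^*(\eta)$ for a quantity of norm at most $\kappa^{O(1)}\eta$. Suppose that every moment we read has error at most $\eta$, where $\eta$ is below a sufficiently high fixed power of $1/\kappa$. We have
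\[
\CC=\MM_1\pi_\odot\MM_2^\top,\qquad \CC_Y=\MM_1y_\odot\pi_\odot\MM_2^\top,\qquad N:=\CC_Y\CC^+=\MM_1y_\odot\MM_1^+ .
\]
Here $\sigma_k(\CC)\ge\kappa^{-O(1)}$ and $\|\hat\CC-\CC\|\le2\|\tilde\CC-\CC\|=O^*(\eta)$. Wedin's bound \cite{Wed73} states that $\|E^+-F^+\|\le3\|E^+\|\|F^+\|\|E-F\|$ for matrices of equal rank. It gives $\tilde\CC_Y\hat\CC^+=N+O^*(\eta)$.

The resolvent of $N$ is
\[
(z-N)^{-1}=\MM_1(z-y_\odot)^{-1}\MM_1^++z^{-1}(I-\MM_1\MM_1^+).
\]
It has norm $\kappa^{O(1)}$ outside the open discs of radius $\gamma/3$ about $0,y_1,\dots,y_k$. So the perturbed spectrum stays in these discs, and integrating the resolvent around a disc shows that its spectral projection moves by $O^*(\eta)$. The disc about $y_j$ thus contains one simple eigenvalue, which is real by conjugation symmetry. Applying the perturbed projection to column $j$ of $\MM_1$ gives an eigenvector within $O^*(\eta)$ of that column. Hence $\tilde\MM=\MM_1+O^*(\eta)$, up to the order of the columns.

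The formulas of step 5 are exact for perfect statistics, and they invert only matrices with least singular value at least $\kappa^{-O(1)}$. All outputs therefore have error $O^*(\eta)$. By Hoeffding's inequality, $O((b+\log n)/\eta^2)$ samples give accuracy $\eta$ with probability $0.99$. Take $\eta=\eps\kappa^{-O(1)}$.
\end{proof}

\section{Identification from synthetic indicators}

The preceding analysis loses a factor exponential in the block size. To profit from larger blocks, and to treat general ranges, we work with bounded test functions.

\begin{definition}
\emph{Synthetic indicators} on $S\subseteq[n]$ are functions $g_1,\dots,g_k$ of $(X_i)_{i\in S}$ such that $\E_jg_j=1$ and $\E_{j'}g_j=0$ for $j'\ne j$. They are \emph{$B$-bounded} if $|g_j|\le B$ everywhere.
\end{definition}

\subsection{Three blocks determine the source}

The following is a version of the standard three-block uniqueness argument \cite{LRA93,AMR09}.

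\begin{lemma}\label{three}
Suppose $[n]$ is partitioned into $S_1,S_2,S_3$, each carrying $B$-bounded synthetic indicators. Then every $k$-component model with $\tv(P,P')\le\eta$ is within parameter distance $(kB/\pmin)^{O(1)}\eta$ of the source.
\end{lemma}

\begin{proof}
Use the notation $O^*$ with $\kappa=kB/\pmin$. We may assume that $\eta$ is below a high fixed power of $1/\kappa$, since otherwise the claim is trivial. Let $g^a_j$ be the indicators on $S_a$. Set $(A_a)_{jl}=\E'_lg^a_j$, where primes refer to the model.

Let $h$ be a function of the observables in $S_3$ with $|h|\le1$, and put $x_j=\E_jh$ and $x'_l=\E'_lh$. Comparing the expectations of $g^1_jg^2_{j'}h$ under $P'$ and $P$ gives
\begin{equation}\label{pencil}
A_1x'_\odot\pi'_\odot A_2^\top=x_\odot\pi_\odot+O^*(\eta).
\end{equation}
The case $h=1$ shows that $A_1$ is invertible, with $A_1^{-1}=\pi'_\odot A_2^\top\pi_\odot^{-1}+O^*(\eta)$ of norm at most $\kappa^{O(1)}$. Multiplying \eqref{pencil} on the right by $\pi_\odot^{-1}A_1$ now gives
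\[
(A_1)_{jl}\,(x'_l-x_j)=O^*(\eta)\qquad\text{for all }j,l.
\]
The matrix $A_1$ stays invertible if we replace by zero its entries of modulus less than $1/(k\|A_1^{-1}\|)$. Some term of the resulting determinant is nonzero. Relabel the model so that this term is the diagonal one. Then $x'_j=x_j+O^*(\eta)$ for every $h$. This handles the observables in $S_3$, and it shows that $A_3=I+O^*(\eta)$.

Now let $h$ be a function of the observables in $S_1\cup S_2$ with $|h|\le1$. Comparing the expectations of $g^3_jh$ gives $\pi'_j\E'_jh=\pi_j\E_jh+O^*(\eta)$. The case $h=1$ handles the weights, and the general case then handles the remaining observables.
\end{proof}

\subsection{Observables with arbitrary ranges}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Partition the range of each $X_i$ into finitely many cells, so that every distance $\delta_i(j,j')$ is attained by a union of cells. Let $\xi_i$ be a function that is constant on each cell, with independent standard Cauchy values. Put $\theta_{ij}=\E_j\xi_i(X_i)$.

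The Cauchy distribution is $1$-stable. So $\theta_{ij}$ is standard Cauchy, and $\theta_{ij}-\theta_{ij'}$ is $2\delta_i(j,j')$ times a standard Cauchy variable. A standard Cauchy variable has modulus at least $1$ with probability $1/2$, and more than $7$ with probability less than $0.1$. Hence $d_i(j,j')\ge\delta_i(j,j')/25$ with probability at least $0.3$.

Assign each $i$ to one of three blocks uniformly at random. For a given pair and block, call $i$ \emph{good} if it lies in that block and satisfies the last inequality. The indices are good independently, each with probability at least $0.1$. Apply the Chernoff bound and a union bound over pairs and blocks. Under the first hypothesis, we can arrange that each pair has $s/20$ good indices with $\delta_i\ge\zeta$ in each block. Under the second, we can arrange that the good indices of each block carry $1/20$ of $\sum_i\delta_i(j,j')^p$.

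For large $C$, Lemma~\ref{cond} shows that the Hadamard extension of each block of $\theta$ has rank $k$. Each block therefore has synthetic indicators that are multilinear polynomials in the $\xi_i(X_i)$. These take finitely many values, so they are bounded. Apply Lemma~\ref{three} with $\eta=0$.
\end{proof}

\subsection{Bounded indicators for bits}

\begin{lemma}\label{bounded}
For a sufficiently large constant $C_2$, every $(s,\zeta)$-separable set $R$ of bits with $s\ge C_2(\log k)/\zeta$ carries $k^{O(u)}$-bounded synthetic indicators.
\end{lemma}

\begin{proof}
Restrict all distributions to $R$, and let $\nu=\sum_jc_jP_j$. It suffices to show that $\|\nu\|_1\ge k^{-O(u)}\|c\|_\infty$. The Hahn--Banach theorem then represents each functional $\nu\mapsto c_j$ by a function $g_j$ with the required bound. We may assume $c_1=1=\|c\|_\infty$.

Put $y_{ij}=\mm_{ij}-\mm_{i1}$ and $e_S(j)=\sum_{i\in S}y_{ij}^2$. There is a partition $R=S\cup T$ such that $S$ is $(s/4,\zeta)$-separable and
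\begin{equation}\label{split}
e_S(j)\le4e_T(j)+64\log k\qquad\text{for all }j.
\end{equation}
Indeed a random partition works with positive probability, by the Chernoff bound. For \eqref{split}, note that either $e_R(j)\le64\log k$, or $e_T(j)\ge e_R(j)/4$ except with probability $k^{-4}$.

We use $T$ to suppress the components far from the first. Let $W$ be the event that
\[
\sum_{i\in T}y_{ij}(X_i-\mm_{i1})<e_T(j)/2\qquad\text{for every $j$ with }e_T(j)\ge2\log(2k).
\]
By Hoeffding's inequality, the $j$th condition fails under $P_1$, and holds under $P_j$, each with probability at most $e^{-e_T(j)/2}$. So $\omega_j=P_j(W)$ satisfies $\omega_1\ge1/2$, and $\omega_j\le2ke^{-e_T(j)/2}$ for all $j$.

We use $S$ to tell the components apart. Let $F=\bigotimes_{i\in S}(1,(X_i-\mm_{i1})/4)$ and $\theta_{ij}=y_{ij}/4$ for $i\in S$. Then $\E_jF$ is column $j$ of $\HH(\theta)$, and $d_i\ge\delta_i/5$. By Lemma~\ref{cond}(a), the vector
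\[
z=\int\mathbf 1_WF\,d\nu=\HH(\theta)(c\odot\omega)
\]
has norm at least $k^{-O(u)}$.

Let $g=\langle z,F\rangle/\|z\|$. The matrix $\E_jFF^\top$ is the tensor product over $i\in S$ of matrices
\[
\begin{pmatrix}1&\theta_{ij}\\ \theta_{ij}&v_{ij}\end{pmatrix}\preceq(1+2\theta_{ij}^2)I,\qquad\text{where }v_{ij}\le1/16 .
\]
Thus $\E_jg^2\le e^{e_S(j)/8}\le k^8e^{e_T(j)/2}$ by \eqref{split}. By independence, $\E_j[\mathbf 1_Wg^2]=\omega_j\E_jg^2\le2k^9$. The Cauchy--Schwarz inequality now gives
\[
\|z\|^2=\Bigl(\int\mathbf 1_Wg\,d\nu\Bigr)^2\le\|\nu\|_1\int\mathbf 1_Wg^2\,d|\nu|\le2k^{10}\|\nu\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
By the Chernoff bound, $[n]$ has a partition into three $(s/6,\zeta)$-separable blocks. Lemmas~\ref{bounded} and~\ref{three} give the first claim.

For the second, round the means and weights to grids of mesh about $\eta/n$ and $\eta/k$. This gives a list of $M$ models, with $\log M=O(nk\log(nk/\eta))$, one of which is within $O(\eta)$ of $P$ in total variation. From any such list, the minimum distance estimate \cite{DL01} selects a member within $O(\eta)$ of $P$, with probability $0.9$, using $O(\eta^{-2}\log M)$ samples. Take $\eta=\eps k^{-O(u)}\pmin^{O(1)}$.
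\end{proof}

\section{The core stability bound}\label{sec:core}

Set $C_0=10^9$; the constants are not optimized.

\begin{theorem}\label{core}
Let $k,q\ge2$ be integers, and let $\tau$ be a random variable with values in $\{1,\dots,q\}$. Let $\theta$ be a real matrix with $n$ rows and at most $k$ columns. Put
\[
\Delta_S(j,j')=\sum_{i\in S}\E\min\{\tau\,d_i(j,j')^2,\ 1/\tau\}.
\]
If $\Delta_{[n]}(j,j')\ge C_0\log k$ for all $j\ne j'$, then every real vector $c$ satisfies
\[
\|\HH(\theta)c\|\ge\tfrac12(24k)^{-q}\|c\|_\infty .
\]
\end{theorem}

It is essential that $\theta$ be real. There are $n+2$ lines in $\mathbb C^2$ at pairwise angles $\zeta=\Omega(n^{-1/2})$, and their $n$th tensor powers are linearly dependent. Over $\mathbb C$, therefore, $\Omega(1/\zeta^2)$ rows can be necessary.

We first set up notation. Let $\alpha=1/q$, $\iota=\sqrt{-1}$ and $\phi_{ij}=\arctan\theta_{ij}$, so that $d_i(j,j')=|\sin(\phi_{ij}-\phi_{ij'})|$. The unit vectors $\bigotimes_{i\in S}(\cos\phi_{ij},\sin\phi_{ij})$ have Gram matrix
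\[
(G_S)_{jj'}=\prod_{i\in S}\cos(\phi_{ij}-\phi_{ij'}).
\]
With $R_i=\diag(e^{\iota\phi_{ij}})_j$ we have
\begin{equation}\label{step}
G_S=\tfrac12\bigl(R_i^*G_{S\setminus i}R_i+R_iG_{S\setminus i}R_i^*\bigr)\qquad(i\in S).
\end{equation}
For $\lambda>0$ and $x\ge0$ define
\[
f_\lambda(x)=\alpha\log\frac{x+e^q\lambda}{x+\lambda}\in[0,1],\qquad d\mu(\lambda)=\alpha\lambda^{\alpha-1}d\lambda .
\]
For $A\succeq0$, the matrix $f_\lambda(A)$ is a smoothed projection onto the eigenvalues below $\lambda$. We measure how far these matrices are from diagonal by
\[
\Off(A)=\int_0^\infty\sum_{j\ne j'}|f_\lambda(A)_{jj'}|^2\,d\mu(\lambda).
\]

\paragraph{One observable controls many powers.}
The triangle inequality would give a factor $t^2$ in the next lemma. The factor $t$ is what replaces $1/\zeta^2$ by $1/\zeta$ in our results.

\begin{lemma}\label{powers}
Let $B\succeq0$, let $U$ be unitary, and let $A=(B+UBU^*)/2$. For every integer $1\le t\le q$,
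\[
\int_0^\infty\bigl\|f_\lambda(A)-U^tf_\lambda(A)U^{-t}\bigr\|_F^2\,d\mu(\lambda)\le66\,t\,(\tr A^\alpha-\tr B^\alpha).
\]
In particular, $\tr A^\alpha\ge\tr B^\alpha$.
\end{lemma}

\begin{proof}
Put
\[
L_\lambda=\log(A+\lambda),\qquad Z_\lambda=L_\lambda-\log(B+\lambda),\qquad Z'_\lambda=L_\lambda-\log(UBU^*+\lambda).
\]
Both $Z_\lambda$ and $Z'_\lambda$ have trace $g(\lambda)=\log\det(A+\lambda)-\log\det(B+\lambda)$. The Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr e^Xe^Y$ for Hermitian $X,Y$ \cite{Bha97}. It gives
\[
\tr e^{-Z_\lambda}+\tr e^{-Z'_\lambda}\le\tr\bigl[(B+UBU^*+2\lambda)(A+\lambda)^{-1}\bigr]=2\tr I .
\]

Let $\psi(z)=z^2$ for $|z|\le1$, and $\psi(z)=2|z|-1$ otherwise. This function is even and convex, and $\psi(z)\le3(e^{-z}-1+z)$. For $z\le1$ the inequality follows from $e^{-z}\ge1-z+z^2/2-z^3/6$. For $z\ge1$ the difference of the two sides is $3e^{-z}+z-2\ge\log3-1>0$. Therefore
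\begin{equation}\label{huber}
\tr\psi(Z_\lambda)+\tr\psi(Z'_\lambda)\le6g(\lambda).
\end{equation}

Since $L_\lambda-UL_\lambda U^*=Z'_\lambda-UZ_\lambda U^*$, telescoping gives
\[
L_\lambda-U^tL_\lambda U^{-t}=\sum_{a=0}^{t-1}U^a(Z'_\lambda-UZ_\lambda U^*)U^{-a}.
\]
Let $E=f_\lambda(A)-U^tf_\lambda(A)U^{-t}$, and recall that $f_\lambda(A)=(L_{e^q\lambda}-L_\lambda)/q$. Then $E/4$ is a sum of $4t$ matrices, each with coefficient $1/(4q)$. Up to sign and unitary conjugation, they are $t$ copies each of $Z_\lambda$, $Z'_\lambda$, $Z_{e^q\lambda}$ and $Z'_{e^q\lambda}$. The coefficients sum to at most $1$.

The map $X\mapsto\tr\psi(X)$ is convex on Hermitian matrices and vanishes at $0$. Also $\|E\|\le1$, because $0\preceq f_\lambda(A)\preceq I$. So \eqref{huber} yields
\begin{equation}\label{Ebound}
\tfrac1{16}\|E\|_F^2=\tr\psi(E/4)\le\frac{6t}{4q}\bigl(g(\lambda)+g(e^q\lambda)\bigr).
\end{equation}
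Integration by parts shows that $\int\log(1+x/\lambda)\,d\mu(\lambda)=I_\alpha x^\alpha$, where
\[
I_\alpha=\int_0^\infty\frac{v^{\alpha-1}}{1+v}\,dv\le\frac1\alpha+\frac1{1-\alpha}\le2q .
\]
Hence $\int g\,d\mu=I_\alpha(\tr A^\alpha-\tr B^\alpha)$. A change of variable gives $\int g(e^q\lambda)\,d\mu(\lambda)=e^{-1}\int g\,d\mu$. Now integrate \eqref{Ebound}, and use $g\ge0$ and $48(1+e^{-1})<66$.
\end{proof}

\begin{corollary}\label{offbound}
Let $D$ be a positive diagonal matrix and let $A_S=DG_SD$. Then $\tr A_S^\alpha$ is nondecreasing in $S$. If $\Delta_S(j,j')\ge\Delta$ for all $j\ne j'$, then
\[
\Delta\cdot\Off(A_S)\le6000\sum_{i\in S}\bigl(\tr A_S^\alpha-\tr A_{S\setminus i}^\alpha\bigr).
\]
\end{corollary}

\begin{proof}
By \eqref{step}, Lemma~\ref{powers} applies with $A=A_S$, $B=R_i^*A_{S\setminus i}R_i$ and $U=R_i^2$. Write $\Gamma_{jj'}=\int|f_\lambda(A_S)_{jj'}|^2d\mu$ for $j\neq j'$. The lemma says that
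\[
\sum_{j\ne j'}\Gamma_{jj'}\,\frac{4\sin^2\bigl(t(\phi_{ij}-\phi_{ij'})\bigr)}{t}\le66\bigl(\tr A_S^\alpha-\tr A_{S\setminus i}^\alpha\bigr).
\]
Average over $t\in\{1,\dots,\tau\}$. By Lemma~\ref{sine} in the appendix and $1/t\ge1/\tau$, the fraction averages to at least $\min\{\tau d_i(j,j')^2,1/\tau\}/81$. Take the expectation over $\tau$, sum over $i\in S$, and use $66\cdot81<6000$.
\end{proof}

\paragraph{Nearly diagonal matrices.}
If $\Off(A)$ is small, then a typical coordinate vector lies mostly in the eigenspaces of $A^\alpha$ whose eigenvalues are not much below the corresponding diagonal entry.

\begin{lemma}\label{spectral}
Let $A\succeq0$ have positive diagonal, and put $r_j=(A^\alpha)_{jj}>0$. Let $\Pi_j$ project onto the eigenspaces of $A^\alpha$ with eigenvalue greater than $r_j/12$. Put $\beta_j=\|(I-\Pi_j)\mathbf e_j\|^2$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $\sum_jr_j\beta_j\le120\Off(A)$.
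\end{lemma}

\begin{proof}
Let $a,b$ be independent samples from the spectral measure of $A^\alpha$ at $\mathbf e_j$. Thus $\E a=r_j$ and $\Pr[b\le r_j/12]=\beta_j$. We have
\[
\sum_{j':\,j'\ne j}|f_\lambda(A)_{jj'}|^2=(f_\lambda(A)^2)_{jj}-(f_\lambda(A)_{jj})^2=\tfrac12\E\bigl(f_\lambda(a^q)-f_\lambda(b^q)\bigr)^2 .
\]
Substitute $\lambda=y^q$, so that $d\mu=dy$. If $b\le y\le a/e$, then $f_\lambda(b^q)\ge1-\alpha\log2\ge0.65$ and $f_\lambda(a^q)\le\alpha\log2\le0.35$. On the event that $a\ge r_j/2$ and $b\le r_j/12$, this interval of values of $y$ has length at least $a/e-a/6\ge a/5$. The event with $a$ and $b$ exchanged contributes equally. So the integral of the displayed quantity is at least
\[
\frac{0.09}{5}\,\beta_j\,\E[a\mathbf 1_{a\ge r_j/2}]\ge0.009\,r_j\beta_j .
\]
Now sum over $j$.
\end{proof}

\paragraph{Balancing two blocks.}
We split the coefficient vector between two random blocks, in the way that minimizes the potential.

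\begin{proof}[Proof of Theorem~\ref{core}]
The columns of $\HH(\theta)$ have length at least $1$, and after normalization their Gram matrix is $G_{[n]}$. So it suffices to show that $c^\top G_{[n]}c\ge\frac14(24k)^{-2q}$ whenever $\|c\|_\infty=1$. Delete the columns with $c_j=0$.

\emph{Step 1: the potential.} For a real vector $w$, let $D_w=\diag(|c_j|^{1/2}e^{w_j})$. For disjoint $S,T\subseteq[n]$ define
\[
\Phi(S,T)=\min_w\ \bigl[\tr(D_wG_SD_w)^\alpha+\tr(D_{-w}G_TD_{-w})^\alpha\bigr].
\]
Every $A\succeq0$ satisfies $\tr A^\alpha\ge(A_{jj})^\alpha$. So the bracket is at least $2|c_j|^\alpha\cosh(2\alpha w_j)$ for each $j$. Hence the minimum is attained, and $\Phi\ge2$. At $w=0$ both matrices have trace at most $k$, so concavity of $x^\alpha$ gives $\Phi\le2k$. By Corollary~\ref{offbound}, $\Phi$ is nondecreasing in $S$ and in $T$.

\emph{Step 2: choosing the blocks.} Put each index independently in $S$ with probability $\rho/2$, in $T$ with probability $\rho/2$, and otherwise in neither. Let $h(\rho)=\E\log\Phi(S,T)$ and
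\[
\mathcal I(S,T)=\sum_{i\in S\cup T}\log\frac{\Phi(S,T)}{\Phi(S\setminus i,T\setminus i)}\ \ge0 .
\]
Differentiating one index at a time gives $\E\mathcal I=\rho h'(\rho)$. Since $h(1)-h(1/2)\le\log k$, some $\rho\in[1/2,1]$ has $\E\mathcal I\le2\log k$. For this $\rho$, we have $\mathcal I\le4\log k$ with probability at least $1/2$.

Each $\Delta_S(j,j')$ and $\Delta_T(j,j')$ is a sum of independent $[0,1]$-valued terms, with mean at least $(C_0/4)\log k$. By the Chernoff bound and a union bound, we can fix $S,T$ with
\begin{equation}\label{good}
\mathcal I(S,T)\le4\log k,\qquad\Delta_S(j,j'),\ \Delta_T(j,j')\ge(C_0/8)\log k\quad(j\ne j').
\end{equation}

\emph{Step 3: equal diagonals.} Let $w$ attain $\Phi(S,T)$, and put $A=D_wG_SD_w$ and $A'=D_{-w}G_TD_{-w}$. Write $G_S=VV^\top$ with $V$ of full column rank. Then $\tr A^\alpha=\tr(V^\top D_w^2V)^\alpha$, and $V^\top D_w^2V$ is positive definite. So $\tr A^\alpha$ is smooth in $w$, even when $G_S$ is singular, and
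\[
\frac{\partial}{\partial w_j}\tr A^\alpha=2\alpha\bigl[D_wV(V^\top D_w^2V)^{\alpha-1}V^\top D_w\bigr]_{jj}=2\alpha(A^\alpha)_{jj}.
\]
The same holds for $A'$ with the opposite sign. At the minimum, therefore,
\[
(A^\alpha)_{jj}=(A'^\alpha)_{jj}=:r_j,\qquad\sum_jr_j=\Phi(S,T)/2\ge1 .
\]

\emph{Step 4: a common direction.} Delete an index $i$ from $S$ or $T$ while keeping $w$ fixed. The bracket of Step 1 is then still at least $\Phi(S\setminus i,T\setminus i)$. So it decreases by at most
\[
\Phi(S,T)-\Phi(S\setminus i,T\setminus i)\le\Phi(S,T)\log\frac{\Phi(S,T)}{\Phi(S\setminus i,T\setminus i)} .
\]
Corollary~\ref{offbound} and \eqref{good} now give $\Off(A)+\Off(A')\le(32\cdot6000/C_0)\,\Phi(S,T)$. Apply Lemma~\ref{spectral} to both matrices, using primes for $A'$:
\[
\sum_jr_j(\beta_j+\beta'_j)\le\frac{120\cdot64\cdot6000}{C_0}\sum_jr_j\le\frac1{16}\sum_jr_j .
\]
The indices with $r_j<1/(2k)$ carry at most half of $\sum_jr_j$. Hence some $j$ has $r_j\ge1/(2k)$ and $\beta_j+\beta'_j\le1/8$. For this $j$,
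\[
A\succeq(24k)^{-q}\Pi_j,\qquad A'\succeq(24k)^{-q}\Pi'_j .
\]
Every diagonal unitary matrix $\Sigma$ satisfies $\|\Pi_j\Sigma\Pi'_j\mathbf e_j\|\ge1-\sqrt{\beta_j}-\sqrt{\beta'_j}\ge1/2$. Consequently
\begin{equation}\label{overlap}
\tr(A\Sigma A'\Sigma^*)\ge(24k)^{-2q}\|\Pi_j\Sigma\Pi'_j\|_F^2\ge\tfrac14(24k)^{-2q}.
\end{equation}

\emph{Step 5: the unused rows.} Let $R=[n]\setminus(S\cup T)$. Put $z_l=\exp(\iota\sum_{i\in R}x_i\phi_{il})$, with independent uniform signs $x_i$. Then $G_R=\E zz^*$ and $G_{[n]}=G_S\odot G_T\odot G_R$. Since $D_wD_{-w}=\diag(|c_l|)$,
\[
c^\top G_{[n]}c=\E\tr(A\Sigma A'\Sigma^*),\qquad\text{where }\Sigma=\diag(\operatorname{sign}(c_l)z_l).
\]
The theorem follows from \eqref{overlap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{cond}]
Take $C_1=5C_0$.

(a) Let $x=s/(C_0\log k)\ge2/\zeta$. Use the constant $\tau=\lceil1/(x\zeta^2)\rceil$, which satisfies $\tau\le x/4+1\le x$. Each of the $s$ rows that distinguish a pair contributes at least $\min\{\tau\zeta^2,1/\tau\}\ge1/x$ to $\Delta_{[n]}$. So Theorem~\ref{core} applies with $q=\tau+1=O(u)$.

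(b) Suppose the columns are dependent, and keep only a minimal dependent set of them. By Lemma~\ref{circuit} in the appendix, at most $k$ rows of $\theta$ are nonconstant on this set. For any remaining pair, the rows with $d_i<1/k$ thus contribute at most $k^{1-p}\le2\Lambda_p$ to $\sum_id_i^p$.

Let $q=k$, and let $\Pr[\tau=2^a]=2^{(1-p)a}/\Lambda_p$ for $0\le a\le\log_2k$. If $d_i\ge1/k$, one of these powers of two lies in $(1/(2d_i),1/d_i]$. Row $i$ then contributes at least $2^{(2-p)a}d_i^2/\Lambda_p\ge d_i^p/(4\Lambda_p)$ to $\Delta_{[n]}$. So $\Delta_{[n]}\ge(C_1\log k-2)/4\ge C_0\log k$, and Theorem~\ref{core} contradicts the dependence.
\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{lower}]
Both parts use one construction. Let $\ell$ be an integer with $100\le\ell\le1/(2\zeta)$; in particular $\ell\le k$. Put
\[
t=\Bigl\lfloor\frac{\log k}{\log\ell}\Bigr\rfloor,\qquad d=\Bigl\lceil\frac t{\log\ell}\Bigr\rceil,\qquad b=\Bigl\lceil\frac sd\Bigr\rceil\le1+\frac{2s\log^2\ell}{\log k}.
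\]
A Hamming ball of radius $d-1$ in $[\ell]^t$ has at most $2^t\ell^{d-1}\le6^t$ points. A greedy choice therefore gives a code $J\subseteq[\ell]^t$ of minimum distance at least $d$, with $(\ell/6)^t\le|J|\le k$. Take $n=tb$ bits, in $t$ groups of size $b$. In the component $P_z$, for $z\in J$, every bit of group $a$ has mean $1/2+\zeta z_a$. These components are $(s,\zeta)$-separable.

Let $D=\lfloor t\ell/20\rfloor$. The polynomials of degree at most $D$ in $t$ variables form a space of dimension
\[
\binom{D+t}{t}\le\bigl(e(1+\ell/20)\bigr)^t<(\ell/6)^t .
\]
So some $c\in\R^J$ with $\|c\|_\infty=1$ satisfies $\sum_zc_zf(z)=0$ for every such polynomial $f$. In particular $\sum_zc_z=0$. Our two sources have components $P_z$ and weights $(1\pm c_z/2)/|J|$. Under the identity labeling some weight differs by $1/|J|\ge1/k$. Under any other labeling some mean differs by at least $\zeta\ge1/k$.

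For $A\subseteq[n]$, the expectations of $\prod_{i\in A}(2X_i-1)$ under the two distributions $P^\pm$ agree if $|A|\le D$. They always differ by at most $(2\ell\zeta)^{|A|}$. By the Cauchy--Schwarz inequality, Parseval's identity and $\binom nr\le(en/r)^r$,
\begin{equation}\label{tvlower}
\|P^+-P^-\|_1^2\le\sum_{D<r\le n}\binom nr(2\ell\zeta)^{2r}\le\sum_{D<r\le n}(80e\,b\ell\zeta^2)^r .
\end{equation}

(i) Take $\ell=\lfloor1/(2\zeta)\rfloor$. For small $c_0$ we have $\ell\ge100$ and $b\le3c_0/\zeta\le\ell/20$. Then $n\le D$, so the sum in \eqref{tvlower} is empty.

(ii) Take $\ell=\lfloor u/(10^4\log^2u)\rfloor$, which is at least $100$ for small $c_0$. The hypotheses give $u\le2/\zeta$ and $(\log k)/(s\zeta^2)\ge u/2$. Hence $\ell\zeta\le2\cdot10^{-4}$, and
\[
b\ell\zeta^2\le\ell\zeta^2+4\ell(\log^2\ell)/u\le6\cdot10^{-4}.
\]
The sum in \eqref{tvlower} is thus at most $\sum_{r>D}4^{-r}\le4^{-D}$. So $\tv(P^+,P^-)\le2^{-t\ell/20}=k^{-\Omega(u/\log^3u)}$. Finally, the total variation distance between $N$ samples from each is at most $N\tv(P^+,P^-)$, which gives the bound on the sample size.
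\end{proof}

\begin{proof}[Proof of Corollary~\ref{thresholds}]
The upper bounds follow from Theorem~\ref{main}(i), since $\Lambda_p$ is $O(1)$ for $p>1$, $O(\log k)$ for $p=1$, and $O(k^{1-p})$ for $p<1$. Theorem~\ref{lower}(i) with $\zeta=c_0$ gives $T_p(k)=\Omega(\log k)$.

For $p<1$, take $k-2$ bits that all have mean $j/k$ in component $j$. The components lie in the $(k-1)$-dimensional space of symmetric functions on the cube, so they are dependent. Perturbing uniform weights along a dependence shows that $T_p(k)\ge(k-2)k^{-p}$.
\end{proof}

\appendix
\section{Miscellaneous proofs}

\begin{lemma}\label{sine}
For a real $x$ and an integer $\tau\ge1$,
\[
\frac1\tau\sum_{t=1}^\tau\sin^2(tx)\ge\frac1{324}\min\{\tau^2\sin^2x,1\}.
\]
\end{lemma}

\begin{proof}
By symmetry we may take $x$ between zero and a right angle. Then $d=\sin x$ satisfies $d\le x\le1.6d$. If $\tau d\ge2$, the bound $|\sum_{t\le\tau}\cos(2tx)|\le1/d$ shows that the average is at least $1/4$.

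If $\tau d<2$, let $t_0=\max\{1,\lfloor\tau/2\rfloor\}\ge\tau/3$. For $t\le t_0$ we have $tx\le1.6$, so $\sin(tx)\ge tx/2\ge td/2$. The average is then at least $d^2t_0^3/(12\tau)\ge\tau^2d^2/324$.
\end{proof}

The next lemma is a special case of the splitting theorem of \cite{LP23}. We include a proof for completeness.

\begin{lemma}\label{circuit}
If the $r$ columns of $\HH(\theta)$ form a minimal dependent set, then at most $r-2$ rows of $\theta$ are nonconstant.
\end{lemma}

\begin{proof}
Let $V_i$ be the row space of the Hadamard extension of the first $i$ rows of $\theta$. Then $\dim V_0=1$, and $V_n=c^\perp$ for a vector $c$ with no zero entry. Suppose $V_i=V_{i-1}$. Then $V_i$ is invariant under multiplication by the row $\theta_i$. So is $V_n$, since it is spanned by products of elements of $V_i$ with later rows. Hence $\theta_i\odot c$ is a multiple of $c$, and $\theta_i$ is constant. Every nonconstant row therefore increases the dimension, which rises from $1$ to $r-1$.
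\end{proof}

\begin{thebibliography}{GJMRS24}\small
\bibitem[AMR09]{AMR09} E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.
\bibitem[Bha97]{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[CM19]{CM19} S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. \emph{STOC}, 2019.
\bibitem[CR08]{CR08} K. Chaudhuri, S. Rao. Learning mixtures of product distributions using correlations and independence. \emph{COLT}, 2008.
\bibitem[DL01]{DL01} L. Devroye, G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[EH64]{EH64} P. Erd\H os, H. Heilbronn. On the addition of residue classes mod $p$. \emph{Acta Arith.} 9, 1964.
\bibitem[For02]{For02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.
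\bibitem[FOS08]{FOS08} J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. \emph{SIAM J. Comput.} 37, 2008.
\bibitem[GJMRS24]{GJMRS24} S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. \emph{COLT}, 2024. arXiv:2309.13993.
\bibitem[GMRS21]{GMRS21} S. Gordon, B. Mazaheri, Y. Rabani, L. Schulman. Source identification for mixtures of product distributions. \emph{COLT}, 2021. arXiv:2012.14540.
\bibitem[HL18]{HL18} S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem[HZ03]{HZ03} P. Hall, X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31, 2003.
\bibitem[Ind06]{Ind06} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53, 2006.
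\bibitem[JO14]{JO14} P. Jain, S. Oh. Learning mixtures of discrete product distributions using spectral decompositions. \emph{COLT}, 2014.
\bibitem[Kru77]{Kru77} J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 1977.
\bibitem[KSS18]{KSS18} P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem[LP23]{LP23} B. Lovitz, F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma} 11, 2023.
\bibitem[LRA93]{LRA93} S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14, 1993.
\bibitem[NMR20]{NMR20} A. Najafi, S. A. Motahari, H. Rabiee. Reliable clustering of Bernoulli mixture models. \emph{Bernoulli} 26, 2020. arXiv:1710.02101.
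\bibitem[RT12]{RT12} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[RV17]{RV17} O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. \emph{FOCS}, 2017.
\bibitem[Siv26]{Siv26} S. Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz--Petrov generalization. arXiv:2609.13693, 2026.
\bibitem[SW15]{SW15} T. Schramm, B. Weitz. Symmetric tensor completion from multilinear entries and learning product mixtures over the hypercube. arXiv:1506.03137, 2015.
\bibitem[TMM18]{TMM18} B. Tahmasebi, S. A. Motahari, M. A. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.
\bibitem[VKVK19]{VKVK19} R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.
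\bibitem[Wed73]{Wed73} P.-\AA. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT} 13, 1973.
\end{thebibliography}
\end{document}
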